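# Optimal polynomial-time estimation of time-varying network connections with fixed or moving nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the edge probabilities of a smoothly evolving network can be estimated in polynomial time. The link function is unknown and varies over time, and each node may follow its own latent trajectory. We construct an adaptive estimator that separates the data by time scale and learns a node-domain smoother at each scale. For the time-varying Lipschitz graphon, we bound its integrated error for every network size, number of snapshots and sparsity level. A lower bound for low-degree polynomials matches this bound up to logarithmic factors, and the gap to the minimax rate closes at an explicit number of snapshots. For moving nodes, we find the corresponding optimal exponent in an explicit range of sample sizes. We also show that a sufficiently smooth unknown link costs nothing: the estimator then attains the known-link minimax rate, up to logarithmic factors, at every sparsity level.

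## 1 Introduction

Networks in neuroscience, genomics and political science are often recorded repeatedly on the same nodes. One snapshot says little about any particular pair, so an estimator must share information across times and across similar nodes. This paper asks how much a computationally feasible estimator can gain from such sharing.

We observe $m$ independent snapshots on $n$ nodes, with edge probabilities at most $\rho$. Throughout, we write
$$M=m\rho,\qquad N=nm\rho,\qquad \Lambda=\log(nm).$$
Thus $M$ and $N$ measure the numbers of edges observed per pair and per node.

Most existing guarantees are parametric. For dynamic block models, Pensky and Zhang (2019) and Keriven and Vaiter (2022) apply spectral clustering to a smoothed adjacency matrix. Lei and Lin (2023) and Lin and Lei (2024) instead pool debiased squared adjacency matrices, and Lei, Zhang and Zhu (2024) establish a computational threshold for multilayer block models. For dynamic latent space models, Zhao et al. (2024) and MacDonald, Levina and Zhu (2025) assume a known link.

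For static graphons, the minimax rate is due to Gao, Lu and Zhou (2015). Slower polynomial-time rates were obtained by Zhang, Levina and Zhu (2017) and Xu (2018), and Luo and Gao (2024) proved a low-degree gap. Pensky (2019) developed minimax theory for time-varying graphons, using an estimator that searches over all clusterings. Related nonparametric models are studied by Chandna and Maugis (2020) and Dufour and Olhede (2026).

Our starting point is the feasible estimator of Lee, Li and Rothman (2026), which smooths first over time and then over nodes. In its main regime, their normalized error bound is $(nm\rho^2)^{-\beta/(2\beta+1)}$ up to logarithms, where $\beta$ is the temporal smoothness. That work does not determine the best feasible rate, or whether Pensky's rate is attainable. Its theory also does not cover nodes that move independently of one another. We address these questions for the time-integrated Frobenius loss.

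*Fixed positions.* We determine the rate for all $n,m,\rho$ and $\beta$. For $\beta=1$, apart from logarithms and an unavoidable discretization term $m^{-2}$, it is as follows.

| Range | Rate attained | Matching lower bound holds for |
|---|---|---|
| $n^{-1}\le M\le n^{3/4}$ | $(nM)^{-4/7}$ | low-degree estimators |
| $n^{3/4}\le M\le n$ | $(nM^2)^{-2/5}$ | low-degree estimators |
| $n\le M\le n^3$ | $(n^2M)^{-2/5}$ | all estimators |
| $M\ge n^3$ | $M^{-2/3}$ | all estimators |

*Moving nodes.* Suppose the link is $\alpha$-smooth and the trajectories are $\gamma$-smooth in $d$ dimensions. Put $\theta=\max(1,1/\gamma)$. For a time-invariant link we attain, with the same qualifications about logarithms and discretization,
$$N^{-2\gamma/(2\gamma+1)}+N^{-2\alpha/(2\alpha+d+\theta)}.$$
The first term is unavoidable for any estimator. In an explicit range, the second is unavoidable for low-degree estimators, although exhaustive search improves on it. Motion therefore adds $\theta$ dimensions to the computational problem, and even straight-line motion adds one. Our general result also lets the link vary over time.

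Section 2 gives the model and the estimator. Section 3 states the theory, and Section 4 discusses its limitations. Proofs are in the appendix.

## 2 Methodology

### 2.1 Sparse time-varying graphon model with moving nodes

**Definition 1.** Let $Z_1,\dots,Z_n:[0,1]\to[0,1]^d$ be latent trajectories, with $n\ge3$. Let $f:\mathbb R^d\times\mathbb R^d\times[0,1]\to\mathbb R$ be symmetric in its first two arguments, with values in $[0,1]$ when both lie in $[0,1]^d$. Set
$$P^{(t)}_{ij}=\rho f(Z_i(t),Z_j(t),t)\quad(i\ne j),\qquad P^{(t)}_{ii}=0.$$
At times $t_l=l/m$, $1\le l\le m$, we observe independent variables $A^{(t_l)}_{ij}=A^{(t_l)}_{ji}\sim\mathrm{Bernoulli}(P^{(t_l)}_{ij})$ for $i<j$. The bound $\rho\in(0,1]$ is known.

**Example 1 (Time-varying graphon).** Constant trajectories with $d=1$ give the model of Pensky (2019) and Lee, Li and Rothman (2026). Since we allow arbitrary positions, piecewise Lipschitz graphons reduce to Lipschitz ones. To see this, shrink the pieces, separate them by gaps, and interpolate linearly across the gaps. This preserves temporal smoothness.

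**Example 2 (Dynamic latent space model).** A link that does not depend on $t$ covers dynamic dot product, logistic inner product and latent distance models. The estimator is not told which link is used.

### 2.2 Nonparametric estimation by multiresolution smoothing

For each binary digit of the node index, split the nodes according to that digit. We estimate the rectangular block of $P^{(t)}$ between the two parts. These $\lceil\log_2n\rceil$ blocks cover all pairs, and each has independent entries. Below, all matrices are restricted to one block.

**Step 1: Temporal decomposition.** Fix an integer $q\ge1$, and return zero if $m<4q$. Let $m_0$ be the largest power of two not exceeding $m/(4q)$. In each dyadic interval of length $1/m_0$, divide the first $4q$ snapshots equally among four folds. For $b=1,\dots,4$, let $\tilde A^b(t)$ be the piecewise polynomial of degree less than $q$ that interpolates fold $b$.

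These piecewise polynomials have an orthonormal basis consisting of Legendre polynomials and the wavelets of Alpert (1993). The basis splits into $O(q\log m)$ *families*. A family of size $L$ has one function $\psi_I$ for each dyadic interval $I$ of length $1/L$. This function is supported on $I$ and satisfies $|\psi_I|\le C\sqrt L$. If $L\ge2$, it is orthogonal to all polynomials of degree less than $q$.

We treat each family separately, starting from
$$Y^b_I=\rho^{-1}\int\psi_I(t)\tilde A^b(t)\,dt .$$
A *window* is a dyadic interval $J$ of length at least $1/L$, and we put $L_J=L|J|$. For an array $(W_I)$, let $W_J$ be the vertical stack of the $W_I$ with $I\subseteq J$, and write $W=W_{[0,1]}$.

**Step 2: Node-domain subspaces.** Define
$$\hat G_J=\tfrac12\{(Y^1_J)^\top Y^2_J+(Y^2_J)^\top Y^1_J\},\qquad \tau_J=\Lambda^3\Big(\frac{n\sqrt{L_J}}M+\frac L{M^2}\Big).$$
Pooling Gram matrices over time follows Lei and Lin (2023). We form two kinds of subspace.

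* *Pursuit, with parameters $(r,K)$.* Here $r\le L$ is a power of two and $0\le K\le n$. For each window $J_0$ of length $1/r$, start with $V=\{0\}$. Maximize $v^\top\hat G_Jv-\tau_J$ over unit vectors $v\perp V$ and windows $J\subseteq J_0$, and add the maximizing vector to $V$. Stop after $K$ steps, or when $V$ is the whole space. Use this $V$ for every $I\subseteq J_0$.
* *Neighborhoods, with parameter $h\ge0$.* Put $\hat d(j,j')=(e_j-e_{j'})^\top\hat G_{[0,1]}(e_j-e_{j'})$. Repeatedly take an unassigned node $j$ as a center, and group it with all unassigned $j'$ such that $\hat d(j,j')\le h$. Use the span of the group indicators for every $I$.

The second construction is a pooled relative of neighborhood smoothing (Zhang, Levina and Zhu, 2017) and of two-sided nearest neighbors (Sadhukhan, Paul and Dwivedi, 2024).

Let $\Pi_I$ be the orthogonal projector onto the subspace used for $I$. Applying the same construction to the transposed matrices gives $\Pi_I'$.

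**Step 3: Two-sided smoothing.** The candidate estimate is $\Pi_I'Y^3_I\Pi_I$, with entries truncated to $[-L^{-1/2},L^{-1/2}]$.

**Remark 1.** Lee, Li and Rothman ask whether time or nodes should be smoothed first. Our procedure interleaves the two. Fine time scales may receive a stronger node-domain smoother than coarse ones. Each smoother may also be learned from a window much longer than the time scale to which it is applied.

### 2.3 Parameter tuning by validation

For each family, select the candidate nearest to $Y^4$ in Frobenius norm. Only values of $h$ attained by $\hat d$ on either side matter, so there are polynomially many candidates.

Invert the basis expansion, multiply by $\rho$, and truncate to $[0,\rho]$. Read each pair from the first block that contains it. This defines $\hat P^{(t)}$ for all $t\in[0,1]$. The procedure runs in time polynomial in $nm$, and its only inputs besides the data are $\rho$ and $q$.

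## 3 Theoretical properties of the multiresolution estimator

Fix $L_0\ge1$. Let $\mathbb H^a$ be the class of univariate functions whose derivatives of orders $0,\dots,\lceil a\rceil-1$ are bounded by $L_0$, the last being Hölder with exponent $a-\lceil a\rceil+1$ and constant $L_0$.

**Assumption 1 (Smooth link).** With the other arguments fixed, $f$ belongs to $\mathbb H^\alpha$ in each latent coordinate and to $\mathbb H^\beta$ in time.

**Assumption 2 (Trajectories).** In the *fixed class*, every $Z_i$ is constant. In the *moving class*, every coordinate of every $Z_i$ belongs to $\mathbb H^\gamma$.

The exponents $\alpha,\beta,\gamma>0$ are arbitrary. No eigengap or separation condition is imposed, and the positions need not follow any distribution. We take $q>2d\alpha\gamma+\beta$; for the fixed class, $q>\beta$ suffices. The risk over either class is
$$\mathcal R(\hat P)=\sup_{f,Z}\ \mathbb E\,\frac1{n^2\rho^2}\int_0^1\|\hat P^{(t)}-P^{(t)}\|_F^2\,dt .$$
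Constants $c,C$ depend only on $\alpha,\beta,\gamma,d,L_0,q$. The notation $a\lesssim b$ means $a\le C\Lambda^Cb$, so it hides logarithmic factors.

For an accuracy $\epsilon\in(0,1]$, define
$$k=\epsilon^{-d/\alpha},\qquad T=\epsilon^{-1/\beta},\qquad R=\epsilon^{-\theta/\alpha},\qquad S=\epsilon^{-1/\gamma},$$
except that $R=S=1$ in the fixed class. At this accuracy the link has $k$ latent cells and $T$ time cells. A node can cross a latent cell $R$ times, and its trajectory is described by $S$ polynomial pieces.

**Theorem 1 (Upper bound).** Let $\epsilon$ satisfy $R,S,T\le m$. In either class,
$$\mathcal R(\hat P)\lesssim\epsilon^2+\frac{S+k\sqrt{R(R+T)}}N+\frac{T(k+S/R)^2}{nN}\,\mathbf 1\{T>R\}.\tag{1}$$
In the fixed class with $\alpha\le1$,
$$\mathcal R(\hat P)\lesssim\epsilon^2+\frac{(k\wedge\sqrt n)\sqrt T}N+\frac{(k\wedge n)^2T}{nN}.\tag{2}$$

For comparison, choosing one bandwidth and fitting rank $k$ in every window uses about $k\max(R,S,T)$ parameters per node. In (1), the factor $k$ no longer multiplies $S$, and $T$ enters the middle term through a square root.

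An estimator has *degree $D$* if each of its entries, at each time, is a polynomial of degree at most $D$ in the observations. Failure at polylogarithmic degree is standard evidence of computational hardness (Schramm and Wein, 2022; Luo and Gao, 2024).

**Theorem 2 (Low-degree lower bound).** Let $\nu=3$ in the moving class with $\gamma>1$, and $\nu=1$ otherwise. Suppose that $R,T\le m$, $R^\nu\le n$ and
$$\epsilon^2N\le\big(k\wedge\sqrt{n/R^\nu}\big)\sqrt{R(R+T)}.$$
Then, for every $D\ge1$, every estimator of degree $D$ has risk at least $c\epsilon^2D^{-C}$.

When $T\le R$, the proof uses one time-invariant link, so the bound holds even if the link is known. When $\gamma>1$, it uses only straight-line trajectories. A similar transition at $\sqrt n$ clusters appears in Gaussian clustering (Even, Giraud and Verzelen, 2025) and in block models (Chin et al., 2025).

**Theorem 3 (Statistical limits).**

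(a) In either class, every estimator has risk at least $c\epsilon^2$ if $\epsilon^2nN\le(k\wedge n)^2T$ or $T\ge m$.

(b) In the moving class, the same holds if $\epsilon^2N\le S$ or $S\ge m$.

(c) If $R,S,T\le m$, an exhaustive search has risk $\lesssim\epsilon^2+S^{1/(\alpha\wedge1)}/N+k^2T/(nN)$.

For Example 1, the upper and lower bounds match in every regime.

**Corollary 1 (Time-varying graphon).** Consider the fixed class with $\alpha=d=1$ and $N\ge1$. Put
$$\psi_{\rm c}=\min\Big\{(nM)^{-\frac{4\beta}{6\beta+1}},\,(nM^2)^{-\frac{2\beta}{4\beta+1}}\Big\},\qquad
\psi_{\rm s}=\min\Big\{(n^2M)^{-\frac{2\beta}{4\beta+1}},\,M^{-\frac{2\beta}{2\beta+1}}\Big\}+m^{-2\beta}.$$
Then $\mathcal R(\hat P)\lesssim\psi_{\rm c}+\psi_{\rm s}$, and every estimator of degree $D$ has risk at least $cD^{-C}(\psi_{\rm c}+\psi_{\rm s})$. The minimax risk is at least $c\psi_{\rm s}$ and is $\lesssim\psi_{\rm s}+1/N$. In particular, $\hat P$ is minimax up to logarithms whenever
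$$m\rho\ge n^{\min\{1,\,4\beta/(2\beta+1)\}}.\tag{3}$$

Threshold (3) is where $\psi_{\rm c}$ crosses the first summand of $\psi_{\rm s}$. Below it, a computational gap opens unless discretization dominates.

As an example, take $\rho=\beta=1$ and $m=n$. The Frobenius bound of Lee, Li and Rothman is then $n^{-2/3}$, while Corollary 1 gives the minimax rate $n^{-6/5}$. Their theorems also control individual rows and times, which our loss does not.

**Corollary 2 (Moving nodes).** Consider the moving class with $N\ge1$, and put
$$\kappa=\max\Big\{\frac1\gamma,\ \frac{d+\theta}\alpha,\ \frac{2d+\theta}{2\alpha}+\frac1{2\beta}\Big\}.$$

(a) At $\epsilon=N^{-1/(2+\kappa)}$, suppose that $R,S,T\le m$ and $k^2R^\nu\le n$. If $T>R$, suppose also that $T(k+S/R)^2\le n\epsilon^{-\kappa}$. Then $\mathcal R(\hat P)\lesssim N^{-2/(2+\kappa)}$, and every estimator of degree $D$ has risk at least $cD^{-C}N^{-2/(2+\kappa)}$.

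(b) Suppose that $\alpha\ge\gamma(d+\theta)$ and $\beta\ge\gamma(d+\theta)/\theta$. Then, with no further condition on $n,m,\rho$, the estimator attains the minimax rate $N^{-2\gamma/(2\gamma+1)}+m^{-2\gamma}$ up to logarithms.

If $\kappa=1/\gamma$, the rate in (a) is minimax. If $\kappa>1/\gamma$, then also $\kappa>1/\{\gamma(\alpha\wedge1)\}$. Theorem 3(c) then gives a strictly better exponent, provided $n$ and $m$ exceed the requirements in (a) by a power of $N$.

For instance, let $\alpha=\beta=\gamma=d=1$ and $N\le\min(n^{4/3},m^3)$. Our estimator attains $N^{-1/2}$, which is low-degree optimal, while the minimax rate is $N^{-2/3}$.

## 4 Discussion

For fixed positions and a Lipschitz link, the results give a complete phase diagram for feasible estimation. For moving nodes, they separate the statistical cost $S$ of tracking a node from the computational cost $k\sqrt{R(R+T)}$ of resolving the fine structure of the network.

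Several limitations remain. Theorem 2 concerns polynomials, so its extension to all polynomial-time algorithms rests on the usual low-degree heuristic. The minimax statements need no such assumption. For moving nodes outside the ranges of Corollary 2, we do not claim that (1) is sharp. We have not optimized logarithmic factors or studied numerical performance, and we assume independent snapshots.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

Put $H=S+k\sqrt{R(R+T)}$. The loss of $\hat P$ is at most one, so the theorem is trivial when $\epsilon$ is bounded below. Multiplying $\epsilon$ by a constant, we may therefore assume that $2\max(R,S,T)\le m_0$.

Let $r'\le T'$ be powers of two, and let $k'\ge1$. A matrix-valued function of time has *type* $(k',r',T')$ if it satisfies two conditions:

* Its entries are polynomials of degree less than $q$ on each dyadic interval of length $1/T'$.
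* On each dyadic interval of length $1/r'$, its rows at all times lie in one subspace of dimension at most $k'$. The same holds for its columns.

**Lemma 1.** There are at most $C\Lambda$ components whose sum $F$ satisfies $|F_{ij}(t)-P^{(t)}_{ij}/\rho|\le C\Lambda\epsilon$ for $i\neq j$. Their types satisfy
$$R\le r'\le T'\le m_0,\qquad k'\sqrt{r'T'}\le CH,\qquad k'r'\le C(kR+S).$$
Moreover, $T'>r'$ occurs only if $T>R$, and in that case $T'\le2T$.

*Proof.* Let $\delta_0=\epsilon^{1/\alpha}$, and write $\langle x\rangle$ for the least power of two that is at least $x$. For a power of two $r\ge R$, let $Z_i^r$ be the piecewise Taylor approximation of $Z_i$, of degree $\lceil\gamma\rceil-1$, on the dyadic intervals of length $1/r$. In the fixed class, take $Z_i^r=Z_i$. Then $|Z_i^r-Z_i|\le Cr^{-\gamma}\le C\delta_0$, and $Z_i$ moves by at most $Cr^{-1/\theta}\le C\delta_0$ on each interval. Put $F^r_{ij}(t)=f(Z^r_i(t),Z^r_j(t),t)$.

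*Local polynomials.* Fix $\delta\in[\delta_0,1]$ and a power of two $r'\ge R$. Let $T'=\max(r',\langle\delta^{-\alpha/\beta}\rangle)$. On each dyadic interval of length $1/r'$, assign every node to one of $C\delta^{-d}$ cubes of side $C\delta$ that contains all its approximating trajectories there.

On each product of two cubes and a dyadic time interval of length $1/T'$, let $p$ be the tensor-product interpolant of $f$ at equispaced points. Use degree $\lceil\alpha\rceil-1$ in each latent coordinate and $\lceil\beta\rceil-1$ in time. The univariate interpolation operators are bounded in supremum norm. Interpolating one coordinate at a time therefore gives $|f-p|\le C\delta^\alpha$.

If $\alpha>1$, then for every latent coordinate,
$$|\partial(f-p)|\le C\delta^{\alpha-1}.\tag{4}$$
Indeed, along a coordinate segment, the Taylor remainder of $f$ is $O(\delta^\alpha)$ and has derivative $O(\delta^{\alpha-1})$. The difference between $p$ and the Taylor polynomial is a polynomial of bounded degree and size $O(\delta^\alpha)$, and Markov's inequality for polynomials bounds its derivative.

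For $R\le r\le r'$, the function $p(Z_i^r(t),Z_j^r(t),t)$ has type $(C\delta^{-d},r',T')$. Its degree in $t$ is at most $2d\alpha\gamma+\beta$, or at most $\beta$ in the fixed class. Each row is a linear combination of the vectors
$$\big(\mathbf 1\{j\text{ is assigned to }\mathcal C\}\,Z_j^r(t)^{a}\big)_j,$$
where $\mathcal C$ is a cube and $a$ is a multi-index of bounded size. On the interval, each such vector is a polynomial in $t$ of bounded degree, so it stays in the span of its coefficient vectors. Columns are handled in the same way.

*The components.* Taking $\delta=\delta_0$ and $r=r'=\langle R\rangle$ approximates $F^{\langle R\rangle}$ within $C\epsilon$ by one component with the required type. If $S\le R$, this finishes the proof. Indeed, $F^{\langle R\rangle}$ differs from $P/\rho$ by at most $C\delta_0^\alpha$ when $\alpha\le1$, and by at most $CR^{-\gamma}\le C\epsilon$ when $\alpha>1$. In the fixed class the difference is zero.

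If $S>R$, then $\alpha>1$. Adding the increments $F^{2r}-F^r$ over the powers of two $r\in[R,S)$ brings the error down to $C\epsilon$. For each increment, take $r'=2r$ and
$$\delta_r=(\epsilon r^\gamma)^{1/(\alpha-1)}\in[\delta_0,1].$$
Replace $f$ by the same $p$ in both terms. By (4), the resulting error is at most $C\delta_r^{\alpha-1}r^{-\gamma}=C\epsilon$.

Finally, $\delta_r^{-d}\{r\max(r,\delta_r^{-\alpha/\beta})\}^{1/2}$ is a maximum of two powers of $r$, so on $[R,S]$ it is largest at an endpoint. It is at most $k\sqrt{R(R+T)}$ at $r=R$, and it equals $S$ at $r=S$. Likewise $\delta_r^{-d}r\le\max(kR,S)$. The last assertion follows from $\delta_r^{-\alpha/\beta}\le T$. ∎

Fix a block and a family. Let $\Theta$ and $\Theta^0$ be the coefficient arrays of $F$ and $P/\rho$. For $b=1,\dots,4$, write $Y^b=\Theta^b+E^b$, where $\Theta^b=\mathbb EY^b$. The interpolation in Step 1 reproduces $F$ and is bounded in supremum norm. By Bessel's inequality,
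$$\|(\Theta^b-\Theta)e_j\|^2\lesssim n\epsilon^2\qquad\text{for all }j\text{ and }b=0,\dots,4.\tag{5}$$
Put $\bar\Theta=(\Theta^1+\Theta^2)/2$ and $\Theta^-=(\Theta^1-\Theta^2)/2$.

The entries of $E^1,\dots,E^4$ are independent. Each is a sum of independent centered terms bounded by $Cs$, with total variance at most $C\sigma^2$, where
$$s=\sqrt L/M,\qquad \sigma^2=1/M.$$

**Lemma 2.** If $nm$ is large enough, then with probability at least $1-1/(nm)$, for all blocks, families, windows and vectors $v$,
$$\tfrac12\|\bar\Theta_Jv\|^2-\tfrac32\|\Theta^-_Jv\|^2-\tau_J\|v\|^2\le v^\top\hat G_Jv\le\tfrac32\|\bar\Theta_Jv\|^2+\tau_J\|v\|^2.\tag{6}$$
For $J=[0,1]$ and $v=e_j-e_{j'}$, the term $\tau_J\|v\|^2$ may be replaced by $\tau'=\Lambda^3(\sqrt{nL}/M+L/M^2)$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If $X_a$ are independent centered $d_1\times d_2$ matrices of norm at most $B$, then
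$$\Pr\Big(\Big\|\sum X_a\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2V+2Bx/3)\},$$
where $V=\max(\|\sum\mathbb EX_aX_a^\top\|,\|\sum\mathbb EX_a^\top X_a\|)$.

Let $E$ be either $E^b_J$, with $p=n$, or the column $E^b(e_j-e_{j'})$, with $p=1$. Let $W$ be independent of $E$ and have at most $p$ columns. Each of the following bounds fails with probability at most $(nm)^{-10}$:
$$\|E\|\le C\Lambda(\sigma\sqrt{nL_J}+s),\qquad\max_i\|E_{i\cdot}\|\le C\Lambda(\sigma\sqrt p+s),$$
$$\|W^\top E\|\le C\Lambda\big(\sigma\sqrt p\,\|W\|+s\max_i\|W_{i\cdot}\|\big).$$
For the last bound, both variance matrices have norm at most $Cp\sigma^2\|W\|^2$.

Dropping the subscript $J$, we have
$$v^\top\hat Gv=\|\bar\Theta v\|^2-\|\Theta^-v\|^2+\langle\bar\Theta v,(E^1+E^2)v\rangle+\langle\Theta^-v,(E^2-E^1)v\rangle+\langle E^1v,E^2v\rangle.$$
Take $W$ to be an orthonormal basis of the column space of $\bar\Theta$, or of $\bar\Theta v$ when $p=1$. The third term is then at most $\frac12\|\bar\Theta v\|^2+C\Lambda^2(p\sigma^2+s^2)\|v\|^2$ in absolute value. The fourth term has the same bound with $\Theta^-$ in place of $\bar\Theta$.

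Taking $W$ to be the noise of the first fold bounds the last term by $C\Lambda^2(\sigma^2\sqrt{pnL_J}+s^2)\|v\|^2$. A union bound completes the proof. ∎

When $nm$ is bounded, the theorem is trivial. Otherwise, failure of Lemma 2 adds at most $1/(nm)\le1/N$ to the risk. From now on we condition on the first two folds and assume its conclusions.

**Lemma 3.** Suppose that subspaces $V_J$ of dimensions $k_J$ are attached to the windows $J\subseteq J_0$, and that the rows of $\Theta_I$ lie in $\sum_{I\subseteq J\subseteq J_0}V_J$. Put $K_*=\sum_J k_J$. After $K=\min(n,\lceil3\Lambda K_*\rceil)$ pursuit steps on $J_0$, the projector $Q$ onto $V^\perp$ satisfies
$$\|\bar\Theta_{J_0}Q\|_F^2\le\mathcal E_*+\frac{\|\bar\Theta_{J_0}\|_F^2}{nm},$$
where $\mathcal E_*=\|\bar\Theta_{J_0}-\Theta_{J_0}\|_F^2+3\|\Theta^-_{J_0}\|_F^2+4\sum_Jk_J\tau_J$.

*Proof.* The cases $K_*=0$ and $Q=0$ are immediate. At any step, let $Q$ be the current projector and $\mathcal E=\|\bar\Theta_{J_0}Q\|_F^2$. Let $g$ be the positive part of the maximum found at that step.

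Put $\mathcal V_J=\sum_{J\subseteq J'\subseteq J_0}QV_{J'}$. Let $\Gamma_J$ project onto the orthogonal complement, within $\mathcal V_J$, of the space attached in this way to the parent of $J$. For $J_0$, let it project onto $\mathcal V_{J_0}$. Then $\Gamma_J$ has rank at most $k_J$, and its range lies in that of $Q$. The projectors along a chain of windows are mutually orthogonal, and $\Theta_I(Q-\sum_{J\supseteq I}\Gamma_J)=0$. Hence
$$\mathcal E\le\|\bar\Theta_{J_0}-\Theta_{J_0}\|_F^2+\sum_J\|\bar\Theta_J\Gamma_J\|_F^2 .$$

By (6), every unit vector $v$ in the range of $Q$ satisfies
$$\|\bar\Theta_Jv\|^2\le2g+4\tau_J+3\|\Theta^-_Jv\|^2.$$
Sum this over orthonormal bases of the ranges of the $\Gamma_J$. Orthogonality along chains gives $\sum_J\|\Theta_J^-\Gamma_J\|_F^2\le\|\Theta^-_{J_0}\|_F^2$, and so $\mathcal E\le\mathcal E_*+2gK_*$.

By the upper bound in (6), the selected pair $(v,J)$ reduces $\mathcal E$ by $\|\bar\Theta_{J_0}v\|^2\ge\|\bar\Theta_Jv\|^2\ge2g/3$. Each step therefore multiplies $(\mathcal E-\mathcal E_*)_+$ by at most $1-1/(3K_*)$. ∎

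**Lemma 4.** Let $Y=\mu+E$ lie in a Hilbert space, and let $\mathcal W$ be a finite set in that space. Suppose that for each $W\in\mathcal W$, the variable $\langle E,W-\mu\rangle$ is a sum of independent centered terms bounded by $C/M$, with total variance at most $C\|W-\mu\|^2/M$. Then the element $\hat W$ nearest to $Y$ satisfies
$$\mathbb E\|\hat W-\mu\|^2\le3\min_{W\in\mathcal W}\|W-\mu\|^2+C\log(2|\mathcal W|)/M.$$

*Proof.* By Bernstein's inequality, with probability at least $1-e^{-x}$, all $W\in\mathcal W$ satisfy
$$2|\langle E,W-\mu\rangle|\le\tfrac12\|W-\mu\|^2+C\{x+\log(2|\mathcal W|)\}/M.$$
Insert this into $\|\hat W-Y\|^2\le\|W-Y\|^2$, and integrate over $x$. ∎

*Proof of Theorem 1.* The entries of every candidate, and those of $\Theta^4$, are $O(L^{-1/2})$. Lemma 4 therefore applies conditionally on the first three folds. Truncation cannot increase the distance to $\Theta^0$, whose entries are at most $L^{-1/2}$ in absolute value. Also, $\mathbb E\|\Pi_I'E^3_I\Pi_I\|_F^2\le C\operatorname{rank}\Pi_I\operatorname{rank}\Pi_I'/M$.

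Together with (5), these facts show that the selected array $\hat\Theta$ satisfies, for any candidate projectors,
$$\mathbb E\|\hat\Theta-\Theta^0\|_F^2\lesssim n^2\epsilon^2+\frac1M+\sum_I\Big\{\|\bar\Theta_I-\bar\Theta_I\Pi_I\|_F^2+\|\bar\Theta_I-\Pi_I'\bar\Theta_I\|_F^2+\frac{\operatorname{rank}\Pi_I\operatorname{rank}\Pi'_I}M\Big\}.\tag{7}$$
There are $O(\Lambda^2)$ pairs of a block and a family. By Lemma 1, the part of $P/\rho$ outside the span of the basis has squared norm $\lesssim n^2\epsilon^2$. It therefore suffices to bound (7) by $n^2$ times the claimed rate.

*Proof of (1).* We may assume $H\le N$. Call a component of Lemma 1 *active* if $T'\ge L$. Inactive components have zero coefficients in this family. Let $r$ be the minimum of $L$ and all active values of $r'$.

An active component with $r'\le L$ contributes a subspace of dimension at most $k'$ to each window of length $1/r'$. One with $r'>L$ contributes dimension at most $k'r'/L$ to each $I$. In both cases, its total contribution to $\sum_Jk_J\tau_J$ is at most
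$$\Lambda^3n^2(x+x^2),\qquad x=k'\sqrt{r'T'}/N\le CH/N.$$
Each window of length $1/r$ receives total dimension at most $K_*=\sum_{\rm active}k'r'/r$. Use pursuit with $K=\min(n,\lceil3\Lambda K_*\rceil)$. By Lemma 3, (5) and $\|\bar\Theta\|_F^2\le Cn^2$, the two bias sums in (7) are $\lesssim n^2(\epsilon^2+H/N)$.

The variance sum is at most $LK^2/M$. If $r=L$, this is at most $LnK/M\lesssim n^2H/N$. If $r<L$, some active component has $r'<L\le T'$. Then $T>R$, $L\le2T$ and $r\ge R$, so the variance sum is $\lesssim T(k+S/R)^2/M$. This proves (1).

*Proof of (2).* For $k\le\sqrt n$, the bound follows from (1). Otherwise, we may assume $\sqrt{nT}\le N$. If $L>2T$, then $\Theta=0$, and we use $K=0$.

For $L\le2T$, partition $[0,1]^d$ into at most $Ck$ cells of diameter at most $\epsilon^{1/\alpha}$. Since $\alpha\le1$, two nodes in one cell satisfy $\|\bar\Theta(e_j-e_{j'})\|^2\le Cn\epsilon^2$. By Lemma 2, they have $\hat d(j,j')\le h:=Cn\epsilon^2+\tau'$. With this threshold the centers lie in distinct cells, so there are at most $C(k\wedge n)$ groups.

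By Lemma 2 and (5), every column of $\bar\Theta$ is within squared distance $\lesssim n\epsilon^2+\tau'$ of the column of its center. Projection onto the group indicators does at least as well as replacing each column by that of its center. Hence the bias sums are $\lesssim n^2(\epsilon^2+y+y^2)$, where $y=\sqrt{nL}/N\le\sqrt2$. The variance sum is at most $CT(k\wedge n)^2/M$. This proves (2). ∎

### A.2 Proof of Theorem 2

We use the following result of Schramm and Wein (2022), also stated as Proposition 1 of Luo and Gao (2024). Let $X$ be a random vector with coordinates in $[\tau_0,\tau_1]$. Given $X$, let $Y_a\sim\mathrm{Bernoulli}(X_a)$ independently. For a scalar target $x$ and every polynomial $g$ of degree at most $D$,
$$\mathbb E(g(Y)-x)^2\ge\mathbb Ex^2-\sum_{|\mathcal A|\le D}\frac{\operatorname{cum}(x,(X_a)_{a\in\mathcal A})^2}{\{\tau_0(1-\tau_1)\}^{|\mathcal A|}}.\tag{8}$$
Here $\mathcal A$ runs over sets of coordinates, and $\operatorname{cum}$ denotes the joint cumulant. The cited statement takes $x$ to be a function of $X$. Applying it to $\mathbb E(x\mid X)$ gives the general case.

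Put $\bar k=k\wedge\sqrt{n/R^\nu}\ge1$. Then round $R$ and $T$ up to integers, which leaves $\bar k^2R^\nu\le Cn$.

**The link.** Let $\ell=\lceil\epsilon^{-1/\alpha}\rceil+1$ and $\delta=1/(4\ell)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, positive exactly on $(0,1)$, and symmetric about $1/2$, with $\chi(1/2)=1$. Put $\varphi(u)=(2u-1)\chi(u)$, which integrates to zero.

Write $x=\delta(y+u)$ with $y\in\mathbb Z^d$ and $u\in[0,1)^d$. Give $x$ the label $\operatorname{lab}(x)=y\bmod\ell\in\mathbb Z_\ell^d$, and set
$$\phi(x)=\pm\varphi(u_1)\prod_{j\ge2}\chi(u_j),$$
with the plus sign if $x_1<1/2$ and the minus sign otherwise. Define
$$f(x,x',t)=\tfrac12+a\,\eta(t)\phi(x)\phi(x')B(t)_{\operatorname{lab}(x),\operatorname{lab}(x')}.\tag{9}$$
There are two cases, with $\{\cdot\}$ denoting the fractional part.

* *Static link, used if $T\le R$.* Take $\eta=1$ and $B_{yy'}=\cos(2\pi y\cdot y'/\ell)$. This is the real part of a Fourier matrix, so $\|B\|\le\ell^{d/2}$. The mean of its squared entries is at least $1/2$.
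* *Random link, used if $T>R$.* Take $\eta(t)=\chi(\{Tt\})$. On each of the $T$ time cells, draw a new symmetric matrix $B$ whose entries on and above the diagonal are independent uniform signs.

For $a\le c\epsilon$, Assumption 1 holds and $1/4\le f\le3/4$.

**The trajectories.** Nodes are independent of each other and of the link. For each node, draw $z$ uniformly from $\{0,\dots,\ell-1\}^d$ and $\zeta$ uniformly from $\{0,1\}$. Set
$$Z(t)=\delta\big(z+(X(t),\tfrac12,\dots,\tfrac12)\big)+\tfrac12\zeta e_1 .$$
Let $U,U'$ be uniform on $[0,1)$ and let $\sigma_0,\sigma_1,\dots$ be uniform signs, all drawn independently. We take

* $X(t)=U$ in the fixed class;
* $X(t)=\frac12+c\,\sigma_{\lfloor Rt\rfloor}\chi(\{Rt\})$ in the moving class with $\gamma\le1$;
* $X(t)=U+\ell U't$ in the moving class with $\gamma>1$.

Assumption 2 holds in each case. In the second, this follows from $\delta R^\gamma\le C$.

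A node has label $z+\lfloor X(t)\rfloor e_1\bmod\ell$, and $\phi(Z(t))=(-1)^\zeta\varphi(\{X(t)\})$. Write
$$P^{(t)}_{ij}=\rho\big(\tfrac12+a\,\Xi_{ij}(t)\big).$$
Then $\mathbb E\Xi_{12}(t)=0$. The functions $\eta(t)^2$ and $\mathbb E\phi(Z(t))^2$ each exceed a constant on a set of measure at least $3/4$. Consequently
$$\int_0^1\mathbb E\,\Xi_{12}(t)^2dt\ge c_1>0.\tag{10}$$

**Cumulants.** Fix a time $t_*$. Consider the joint cumulant of $\Xi_{12}(t_*)$ and $p\ge1$ variables of the form $\Xi_{ij}(t_l)$. These form a multigraph with $w=p+1$ timed edges and $v$ vertices.

A *grouping* is a partition of these edges. For the static link, all groups must be singletons. For the random link, all groups must have even size. A grouping is *connected* if its groups cannot be divided into two nonempty collections with no common vertex. For the random link, the times are *compatible* with a grouping if each group lies in one time cell. For the static link, all times are compatible.

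A *tie system* is a collection of pairs of edges. If $\nu=1$, it is obtained by pairing up the edges at every vertex. If $\nu=3$, it pairs the two edges at each vertex of degree two. Put $\omega(u)=\min\{1,2/(R|u|)\}$.

**Lemma 5.** The cumulant vanishes unless all degrees are even. If they are, its square is at most
$$w^{Cw}\,\bar k^{\,2-2v+w}\sum\ \prod_{\text{ties}}\omega(t-t')^2.$$
The sum is over tie systems and over connected groupings compatible with the times, and $t,t'$ are the times of the two tied edges.

*Proof.* Flipping $\zeta$ at one node preserves the prior and changes the sign of every incident variable. This proves the first claim.

For the random link, we condition on the trajectories, following Even, Giraud and Verzelen (2025). The law of total cumulance (Brillinger, 1969) expresses the cumulant as $\sum_\pi\operatorname{cum}(\Psi_G:G\in\pi)$. Here $\pi$ runs over partitions of the edges, and $\Psi_G$ is the conditional cumulant of the variables in $G$.

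The variable $\Psi_G$ vanishes unless $|G|$ is even and all edges of $G$ have the same time cell and the same unordered pair of labels. In that case it is the product of their $\eta$ and $\phi$ factors, multiplied by a cumulant of a uniform sign, which is at most $|G|^{2|G|}$ in absolute value. For the static link, let $\Psi_G$ be the single variable in $G$.

In both cases, $\Psi_G$ depends only on the trajectories of the vertices of $G$. By independence, only connected groupings contribute. Expand each outer cumulant into products of moments. The absolute values of the coefficients sum to at most $w^{2w}$. Factor each moment over its connected collections of groups, which we call *pieces*. A piece has moment zero unless all degrees within it are even.

Consider a piece with $w'$ edges and $v'$ vertices. First average over the variables $z$, holding everything else fixed. Apart from the $\eta$ and $\phi$ factors, the result is a function $\Phi$ of the shifts $\lfloor X(t)\rfloor$. We claim that
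$$|\Phi|\le w^{Cw'}\min\{1,(\ell^d)^{1-v'+w'/2}\}\le w^{Cw'}\bar k^{\,1-v'+w'/2}.\tag{11}$$
The second inequality holds because $1\le\bar k\le\ell^d$. In the first, the bound by $w^{Cw'}$ is immediate, and we prove the other bound for each link.

*Static link.* Follow an Euler circuit of the piece, and give each visit its own summation index. Enforce equality between successive visits to a vertex through the identity $\mathbf 1\{y=y'\}=\mathbb E\,\xi(y)\xi(y')$, using a new random sign function $\xi$ for each equality. The sum over labels becomes the expected trace of a product of diagonal sign matrices and $w'$ copies of $B$ with permuted rows and columns. It is therefore at most $(\ell^d)^{1+w'/2}$ in absolute value. Dividing by $(\ell^d)^{v'}$ gives (11). This is a special case of the graph-sum bound of Mingo and Speicher (2012).

*Random link.* If the label pairs coincide within each group, then one of the $2^{w'}$ orientations of the edges has equal head labels and equal tail labels in each group. These constraints prescribe differences between the variables $z$. Their graph becomes connected after adding one edge per group. Since there are at most $w'/2$ groups, it has a spanning forest with at least $v'-1-w'/2$ edges. Constraints on a forest are independent, and each has probability $\ell^{-d}$. This gives (11).

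We next average over the motion. In the fixed class, $R=1$ and $\omega=1$, so there is nothing to prove. If $\gamma\le1$, the shifts are zero. The independent signs $\sigma_r$ then make the moment vanish unless the edges at each vertex can be paired within the intervals $[r/R,(r+1)/R)$. Such pairs have $\omega=1$.

If $\gamma>1$, uniformity of $z$ shows that $\Phi$ depends on the shifts of a node only through their differences. A vertex of degree two has both edges in one piece, or else the product vanishes. Averaging over its motion integrates $\Phi$ against the signed measure
$$\mu(y)=\mathbb E\big[\varphi(\{X(t)\})\varphi(\{X(t')\})\,\mathbf 1\{\lfloor X(t)\rfloor-\lfloor X(t')\rfloor=y\}\big].$$
The variable $\{X(t')\}$ is independent of $U'$. Given its value, $X(t)-\lfloor X(t')\rfloor$ is uniform on an interval of length $\ell|t-t'|$. Complete unit cells contribute zero because $\int\varphi=0$, and there are at most two incomplete cells. Since $\ell\ge R$, we obtain $\sum_y|\mu(y)|\le\omega(t-t')$. Every other vertex contributes a signed measure of total variation at most one.

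Finally, connectedness gives $\sum(v'-1)\ge v-1$, where the sum is over the pieces. Multiplying the bounds (11), summing the at most $w^{Cw}$ terms and squaring proves the lemma. ∎

**Summation over times.** Fix a multigraph with even degrees, a connected grouping and a tie system. The ties define a graph on the groups. This graph would be connected if all edges at each vertex were linked together.

At a vertex of degree $2j$, linking all edges requires at most $\nu(j-1)$ further links. For $\nu=3$, this uses $2j-1\le3(j-1)$ when $j\ge2$. The numbers $j-1$ sum to $w-v$. Hence the graph of ties has at most $1+\nu(w-v)$ components.

Keep only the ties in a spanning forest of this graph, and sum over times starting from the leaves. The component containing $t_*$ is rooted there.

For the static link, each forest edge contributes at most $\sup_t\sum_l\omega(t_l-t)^2\le Cm/R$. Each other root contributes $m$. The total is at most $(Cm/R)^pR^{\nu(w-v)}$.

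For the random link, first sum over the time cells of the groups, replacing $\omega$ by its supremum over each pair of cells. Each forest edge contributes at most $CT/R$, and each other root contributes $T$. There are at most $p/2$ groups besides the one containing $t_*$. Given the cells, the snapshot times can be chosen in at most $(Cm/T)^p$ ways. In both cases, therefore,
$$\sum_{\text{compatible times}}\ \prod_{\text{ties}}\omega(t-t')^2\le\Big(\frac{Cm}{\sqrt{R(R+T)}}\Big)^pR^{\nu(w-v)}.\tag{12}$$

**Conclusion.** Apply (8) with $x=\Xi_{12}(t_*)$, $\tau_0=\rho/4$ and $\tau_1=3\rho/4$. The empty set contributes zero. A set of size $p$ contributes at most $(16\rho a^2)^p$ times a squared cumulant of the kind bounded in Lemma 5.

Even degrees force $v\le w$. There are at most $n^{v-2}w^{2w}$ edge sequences with $v$ vertices, and each has at most $w^{Cw}$ groupings and tie systems. Put
$$\lambda=\frac{Na^2}{\bar k\sqrt{R(R+T)}}\le\frac{a^2}{\epsilon^2}.$$
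By Lemma 5 and (12), the sum in (8) is at most
$$\sum_{p=1}^D\sum_{v=2}^{w}w^{Cw}\Big(\frac{\lambda\bar k}n\Big)^pn^{v-2}\,\bar k^{\,2-2v+w}R^{\nu(w-v)}
=\frac{\bar k}n\sum_{p=1}^D\sum_{v=2}^ww^{Cw}\lambda^p\Big(\frac{\bar k^2R^\nu}n\Big)^{w-v}.$$
Since $\bar k^2R^\nu\le Cn$, this is at most $\sum_{p\ge1}(CD^C\lambda)^p$.

Choose $a=c\epsilon D^{-C}$ so that the last sum is at most $c_1/2$. Integrating over $t_*$ and using (10) and symmetry between pairs, we find that the Bayes risk of every estimator of degree $D$ is at least $ca^2$. The prior is supported on the class, so Theorem 2 follows. ∎

### A.3 Proof of Theorem 3

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose that parameters are indexed by sign vectors, and that the loss between any two is at least $c\epsilon^2$ times their normalized Hamming distance. If neighboring parameters have Kullback–Leibler divergence at most one, then the minimax risk is at least $c'\epsilon^2$.

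All Bernoulli means below lie in $[\rho/4,3\rho/4]$. Changing one of them by $\Delta$ therefore contributes at most $16\Delta^2/\rho$ to the divergence.

(a) Use the second link in (9), with $a=c\epsilon$ and $\min(\lceil T\rceil,m)$ time cells. Spread the nodes evenly over $k'=\ell^d\wedge n$ fixed positions that have distinct labels and satisfy $\phi=\varphi(3/4)$. The signs are the off-diagonal entries of the matrices $B$ on these labels.

Different signs affect disjoint sets of pairs and times, which gives the required separation. If $T\le m$, one flip has divergence at most $C(n/k')^2(m/T)\rho a^2\le1$. If $T\ge m$, then $\eta$ vanishes at every snapshot and the divergence is zero.

(b) Take a smooth link equal to $\frac12+c(x_1+x_1'-1)$ on the cube. Put $S'=\min(\lceil S\rceil,m)$. Give node $i$ the first coordinate
$$\tfrac12+c\epsilon\,\sigma_{i,\lfloor S't\rfloor}\,\chi(\{S't\}),$$
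and keep its other coordinates constant. Separation follows from $\sum_{i\ne j}(u_i+u_j)^2\ge2(n-2)\sum_iu_i^2$. One flip has divergence at most $Cc^2N\epsilon^2/S\le1$ if $S\le m$, and zero if $S\ge m$. The link is the same throughout, so this bound also holds when it is known.

(c) Approximate $f$ on the cube within $C\epsilon$ by polynomials on $Ck^2T$ boxes. Approximate each trajectory within $C\epsilon^{1/(\alpha\wedge1)}$ by $CS^{1/(\alpha\wedge1)}$ polynomial pieces. Rounding the coefficients shows that the possible functions $P/\rho$ have a $C\epsilon$-net in supremum norm, with log-cardinality $\lesssim k^2T+nS^{1/(\alpha\wedge1)}$.

Form the interpolant $\tilde A^1$ on all pairs $i<j$. By Lemma 1, the mean of $\tilde A^1/\rho$ is uniformly within $C\Lambda\epsilon$ of $P/\rho$. Select the net element nearest to $\tilde A^1/\rho$ in $L^2$. The interpolation basis functions are bounded and have supports of length $O(1/m)$, so the hypotheses of Lemma 4 follow from the Cauchy–Schwarz inequality. That lemma gives the claim. ∎

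### A.4 Proofs of the corollaries

*Corollary 1.* Here $k=1/\epsilon$. Equate $\epsilon^2$ in turn to
$$k\sqrt T/N,\qquad\sqrt{nT}/N,\qquad k^2T/(nN),\qquad nT/N.$$
The solutions are the four powers appearing in the minima that define $\psi_{\rm c}$ and $\psi_{\rm s}$.

The upper bound follows from (2) at $\epsilon^2=\psi_{\rm c}+\psi_{\rm s}$, and is trivial if this quantity exceeds one. Theorem 3(a) gives the lower bound $c\psi_{\rm s}$. If $\psi_{\rm c}\ge m^{-2\beta}$, Theorem 2 applies at $\epsilon^2=\psi_{\rm c}$. Otherwise $\psi_{\rm c}\le\psi_{\rm s}$ already.

Comparing exponents shows that $\psi_{\rm c}\le\psi_{\rm s}$ under (3). The minimax upper bound then follows from (2) when $M\ge n$, and from Theorem 3(c) when $M<n$. ∎

*Corollary 2.* In (a), we have $\epsilon^2N=\epsilon^{-\kappa}=\max(S,kR,k\sqrt{RT})$, so (1) gives the upper bound. The lower bound follows from Theorem 3(b) if the maximum is $S$, and from Theorem 2 otherwise.

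For (b), the Hölder classes are nested up to constants, so we may lower $\alpha$ to $\gamma(d+\theta)$ in the upper bound. Then $kR=S$ and $T\le R$. Apply (1) and Theorem 3(b) at $\epsilon=\max\{N^{-\gamma/(2\gamma+1)},m^{-\gamma}\}$. ∎
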